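# Bounded Forgetting in On-Policy Post-Training and the Hardness of Retention from Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) is observed to forget less than supervised fine-tuning (SFT), even when every demonstration is correct. We prove that this gap can be nearly total, and that no efficient modification of SFT closes it. We study softmax policies whose parameters are shared by all tasks, assuming that one feature direction ranks correct responses above wrong ones with a margin. If sampled GRPO is trained to mastery on $T$ tasks, once each in random order and without replay, then the expected number of forgotten tasks is bounded by a constant independent of $T$ and of the dimension. Under any task order, the lifetime drift of every pretrained behavior is finite and proportional to its feature overlap with the new tasks. In contrast, under subexponential hardness of learning parity with noise, there are tasks with the same structure on which every polynomial-time learner from correct demonstrations fails on $(1-o(1))T$ of its training tasks. This holds with full replay and for any deployed model of $O(T)$ bits. On these tasks, one extra bit per task, saying whether the model's own sample was correct, raises the final accuracy from $o(1)$ to $1-o(1)$ in polynomial time. We also give conditions under which the RL guarantee extends to lagged sampling, autoregressive policies and nonlinear networks.

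## 1 Introduction

A model that is post-trained repeatedly must acquire each new skill with the same parameters that hold its earlier ones. Experiments show that RL with a verifier does this with much less forgetting than SFT, and they attribute the difference to on-policy data (Chen et al., 2025; Shenfeld et al., 2025). Balasubramanian and Kasiviswanathan (2026) formalized the contrast in a two-mode Gaussian mixture. There, each behavior has its own parameters, and the RL target contains the old behavior while the SFT target does not. Replay therefore repairs SFT. In practice parameters are shared, and the reward for a new task does not mention the old ones. This leaves a basic question open:

> *Can on-policy training retain an unbounded number of tasks that it never revisits, and could a better use of demonstrations do the same?*

We answer the first part positively and the second negatively. A prompt $x$ has a set $S_x$ of correct responses. Starting from a base policy $\pi_0$, we train

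$$\pi_\theta(y\mid x)\propto\pi_0(y\mid x)\,e^{\langle\theta,\phi(x,y)\rangle},\qquad J_x(\theta):=\pi_\theta(S_x\mid x).\tag{1.1}$$

The tasks are *compatible*: some unknown direction in feature space scores correct responses above wrong ones by a margin $\gamma$. Their gradients may still point in nearly opposite directions. We measure two kinds of loss.

1. *Task forgetting.* A task that was mastered during training is no longer mastered by the final model.
2. *Old-behavior drift.* A behavior of the base model, which is never trained or rewarded, changes in probability. Its extreme form is mass forgetting, in which that probability tends to zero.

Our first main result concerns GRPO (Shao et al., 2024) with finite groups and a constant step size. The expected number of forgotten tasks is $O(\gamma^{-4})$, however many tasks there are. The objective is nonconvex, and the bound is for the last iterate of a single pass. The proof has two steps. On-policy sampling gives the learner a finite lifetime budget of updates. A rearrangement argument then shows that any learner with such a budget forgets few tasks under a random order.

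Our second main result concerns all efficient learners from demonstrations, whatever their loss, architecture or replay scheme. Under a cryptographic assumption, they retain essentially only as many tasks as they have room to memorize. One verifier bit per task removes this obstruction. Table 1 summarizes the results.

| Method | Tasks lost out of $T$ | Drift in log-odds at overlap $\rho$ |
|---|---|---|
| SFT with replay and KL anchors | can be $T/2$ (Lemma 1.1) | can be $\Omega(1/\rho)$ (Lemma 1.1) |
| Any efficient learner from demonstrations with an $O(T)$-bit model | can be $(1-o(1))T$ (Theorem 2.4, conditional) | not studied |
| GRPO trained to mastery, no replay | $O(1)$ (Theorem 2.2) | $O(\rho)$ (Theorem 2.1) |
| One demonstration and one verifier bit per task, no replay | total error $O(\log^2T)$ (Theorem 2.3) | $O(\rho\log T)$ (Remark 2.1) |

*Table 1: Forgetting on compatible tasks. The upper bounds hide the margin and the other parameters in (2.3).*

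**Effect of Replay.** Replay cannot repair SFT in this setting. When several responses are correct, a demonstration does not tell the learner whether its own different response was acceptable. Replaying the demonstration does not supply that information.

### 1.1 Intuition via a Three-response Case

A small example shows the mechanism. Write $\sigma$ for the logistic function.

**Definition 1.1.** Fix $\alpha\in(0,1/2]$ and let $\theta=(v,z)\in\mathbb R\times\mathbb R^m$. Each unit vector $\xi\in\mathbb R^m$ is a prompt with three responses:

| Response | Feature | Base probability |
|---|---|---|
| $\mathsf d$ (correct, demonstrated) | $(\alpha/2,\ \xi/2)$ | $1/2$ |
| $\mathsf c$ (correct) | $(1/2,\ 0)$ | $\alpha/2$ |
| $\mathsf w$ (wrong) | $(0,\ 0)$ | $(1-\alpha)/2$ |

An old prompt $x_{\mathrm o}$ has two responses. The response $\mathsf{keep}$ has feature $(0,-m^{-1/2}\sum_ie_i)$, and the other has feature $0$.

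An *SFT run* starts at $\theta=0$. Each step is a linear combination of gradients, taken at current or earlier iterates, of any of the following:

- demonstration log-likelihoods, on any prompts including $x_{\mathrm o}$;
- KL divergences, in either direction, to earlier iterates;
- the penalty $\|\theta\|^2$.

Increasing $v$ solves every prompt $\xi$ and leaves $x_{\mathrm o}$ unchanged. An SFT run never does this.

**Lemma 1.1 (SFT forgets despite replay).** *At every iterate of every SFT run:*

**(A)** *$J_\xi+J_{-\xi}=1+\alpha$ for every $\xi$.*

**(B)** *If $J_{e_i}\ge0.9$ for all $i\le m$, then the log-odds of $\mathsf{keep}$ have fallen by at least $2\sqrt m$.*

*Proof.* We show by induction that $v=0$. Let $\phi_1$ be the first feature coordinate. When $v=0$, on any prompt $\xi$,
$$\mathbb E_\theta[\phi_1\mid y\ne\mathsf d]=\alpha/2=\phi_1(\mathsf d).$$
Hence $\partial_v\log\pi_\theta(\mathsf d\mid\xi)=0$. If $\theta'$ also has first coordinate zero, then
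$$\partial_v\mathrm{KL}(\pi_{\theta'}\|\pi_\theta)=\mathbb E_\theta\phi_1-\mathbb E_{\theta'}\phi_1=0,\qquad \partial_v\mathrm{KL}(\pi_\theta\|\pi_{\theta'})=\mathrm{Cov}_\theta\Big(\phi_1,\log\frac{\pi_\theta}{\pi_{\theta'}}\Big)=0.$$
The covariance vanishes because the log-ratio depends only on whether $y=\mathsf d$. The policy on $x_{\mathrm o}$ does not depend on $v$, and $\partial_v\|\theta\|^2=0$. This completes the induction.

Consequently $J_\xi=\alpha+(1-\alpha)\sigma(\langle z,\xi\rangle/2)$, which gives (A). The hypothesis of (B) forces $\sigma(-z_i/2)\le0.2$, so $z_i\ge2$. The log-odds of $\mathsf{keep}$ change by $-m^{-1/2}\sum_iz_i\le-2\sqrt m$. ∎

**Remark 1.1 (The same example under RL).** By (A), every point of accuracy that SFT gains on $-\xi$ is lost on $\xi$. An RL update instead compares a correct response with a wrong one, and every such comparison increases $v$. Theorem 2.1 implies that GRPO masters all of $e_1,\dots,e_m$ in $O(1)$ expected updates. It moves the log-odds of $\mathsf{keep}$ by only $O(1/\sqrt m)$ in expectation.

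### 1.2 Related Works

Shenfeld et al. (2025) explain retention by a bias of RL toward KL-minimal solutions. Our proofs do not need such a bias. The closest work is Liang et al. (2026), who study a linear-softmax classifier whose tasks share a semantic rule. They show that exact population policy gradients preserve a perfect, style-symmetric checkpoint, whereas SFT incurs positive error over a finite time interval. They use Gaussian prompts, while we require a margin. In exchange, we allow sampled updates from an asymmetric and inaccurate base policy, our separation persists over time, and it applies beyond likelihood training. Shen et al. (2026) document that RL also forgets, through oscillations in per-prompt accuracy and through prompts that become too unlikely to relearn. Remark 2.1 bounds the first effect in our model.

Theorem 2.1 adapts the perceptron argument of Novikoff (1962), and the rule in Theorem 2.3 is a sampled, verifier-gated form of the structured perceptron (Collins, 2002). Mousavi-Hosseini and Erdogdu (2026) prove margin-based guarantees for policy gradient with one correct response per prompt. Random task orders are known to control forgetting for projections and convex losses (Evron et al., 2022, 2023; Schliserman and Koren, 2026). Mistake bounds also give generalization bounds for conservative learners that cycle through the data until they are consistent (Hanneke and Kontorovich, 2021). Lemma 2.1 needs neither convexity nor a second pass.

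Joshi et al. (2025) show that likelihood maximization can fail on correct demonstrations, while a learner that keeps a weight for every candidate verifier succeeds with few samples. Dhanakshirur et al. (2026) note that this learner is generally intractable. Theorem 2.4 shows that, under Assumption 2.1, it has no efficient substitute even for linear verifiers with a margin. Joshi et al. (2026) prove cryptographic hardness for heterogeneous chains of thought, in a setting where learning from final answers is also hard.

Our reduction borrows two ideas. One is the link between noisy parities and halfspaces, in particular the use of a low-degree polynomial that represents parity on typical inputs (Kalai et al., 2008; Daniely, 2016). The other is that a short model cannot fit random labels (Blumer et al., 1987). Unlike the memory lower bounds of Chen et al. (2022), ours lets the learner store all its data during training.

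## 2 Forgetting under Verifier Feedback and under Demonstrations

We first state the RL guarantees and then the lower bound. The proofs are in Appendix B.

### 2.1 Forgetting in a Shared-parameter Model

We use the policy (1.1), initialized at $\theta=0$. The response set is finite, $\pi_0$ has full support, and each $S_x$ is nonempty. A response may be an entire text. Features satisfy $\|\phi(x,y)-\phi(x,y')\|\le1$.

**Definition 2.1 (Compatible prompts).** Let $\gamma\in(0,1]$ and $B\ge0$. A collection of prompts is *$(\gamma,B)$-compatible* if there is a unit vector $u$ such that
$$\langle u,\phi(x,y)-\phi(x,y')\rangle\ge\gamma,\qquad\pi_0(y\mid x)\ge e^{-B}\tag{2.1}$$
for every prompt $x$ in it, every $y\in S_x$ and every $y'\notin S_x$.

Thus a linear probe can rank correct responses above wrong ones. The learner does not know the probe, and no demonstrator is assumed to be representable.

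**Definition 2.2 (Task forgetting).** Fix $\varepsilon\in(0,1)$. A *task* is a finite set of prompts. It is *mastered* at $\theta$ if $J_x(\theta)\ge1-\varepsilon$ for each of its prompts. We write $F_T$ for the number of the $T$ training tasks that are not mastered at the final parameter $\theta_{\mathrm{fin}}$.

**Definition 2.3 (On-policy update).** Fix $\eta\in(0,1]$. An *on-policy update* at $\theta$ uses finitely many prompts $x_j$ with $J_{x_j}(\theta)<1-\varepsilon$, and weights $c_j>0$ with total $w=\sum_jc_j\in[\eta,1]$. It sets
$$\theta\leftarrow\theta+\sum_jc_j\Delta_j,\qquad\Delta_j=\nabla\log\pi_\theta(y_j^+\mid x_j)-\nabla\log\pi_\theta(y_j^-\mid x_j).\tag{2.2}$$
Each $y_j^+$ is any correct response. Given the past and the list $(x_j,c_j)_j$, each $y_j^-$ has the law of $\pi_\theta(\cdot\mid x_j)$ conditioned on being wrong.

Under (1.1), $\Delta_j=\phi(x_j,y_j^+)-\phi(x_j,y_j^-)$. Throughout, GRPO means one gradient step per sampled group, with binary rewards and with no KL penalty or length normalization. Appendix A shows that each nonzero GRPO step on an unmastered prompt is an on-policy update. Our bounds use the constants
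$$\Lambda:=B+\log(1/\varepsilon)+2,\qquad M:=\frac{8\Lambda}{\eta\gamma^2}.\tag{2.3}$$

### 2.2 On-policy RL Has Finite Lifetime Drift

An *old behavior* is a nonempty proper set $E$ of responses to a prompt $x_{\mathrm o}$. This prompt need not satisfy (2.1). Its *overlap* with training is
$$\rho:=\sup\big|\langle\phi(x_{\mathrm o},y)-\phi(x_{\mathrm o},y'),\ \phi(x,y^+)-\phi(x,y^-)\rangle\big|\le1.$$
The supremum is over $y\in E$, $y'\notin E$, training prompts $x$, $y^+\in S_x$ and $y^-\notin S_x$.

**Theorem 2.1 (Finite lifetime drift).** *Consider any finite or infinite sequence of on-policy updates on $(\gamma,B)$-compatible prompts, which may be chosen adaptively. Let $N$ be the number of updates, $W$ their total weight, and $\theta_k$ the parameter after $k$ updates.*

**(A)** *$(\mathbb EW^2)^{1/2}\le8\Lambda/\gamma^2$ and $\mathbb EN^2\le M^2$.*

**(B)** *For every old behavior with overlap $\rho$,*
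$$\sum_k\big|\operatorname{logit}\pi_{\theta_k}(E\mid x_{\mathrm o})-\operatorname{logit}\pi_{\theta_{k-1}}(E\mid x_{\mathrm o})\big|\le\rho W.$$
*In particular, $\inf_k\pi_{\theta_k}(E\mid x_{\mathrm o})>0$ almost surely.*

On-policy sampling enters through one fact: a policy rarely samples a response that it has already strongly suppressed. As a result, $\|\theta\|^2$ grows at most linearly in the total weight, while $\langle u,\theta\rangle$ grows at least linearly. Both can hold only for a bounded total weight.

Balasubramanian and Kasiviswanathan (2026) show that overlap controls the gradient on a correct old component. Part (B) gives overlap control over the entire run, with shared parameters and with no old behavior in the objective.

**Remark 2.1 (Training without a mastery filter).** Suppose GRPO draws $n$ rollouts in total and also trains on mastered prompts. Set $\varepsilon=\delta/n$. The run differs from one that skips mastered prompts only if some rollout on a mastered prompt is wrong. This has probability at most $\delta$. The tail bounds in Lemma B.1 then give $W=O\big((1+B+\log(n/\delta))/\gamma^2\big)$ with probability at least $1-3\delta$. The accumulated oscillation of every behavior is therefore at most logarithmic in the length of training. The same argument covers the one-bit rule below, with $n=T$.

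### 2.3 On-policy RL Forgets a Bounded Number of Tasks

Few updates do not by themselves imply little forgetting, since one late update can damage many tasks. The next lemma shows that this is rare under a random order.

Suppose task $i\in\{1,\dots,T\}$ is processed by a *phase* $\theta\mapsto\Phi_i(\theta,\omega_i)$, where the seeds $\omega_i$ are independent. Depending on $(i,\theta,\omega_i)$, the phase is *active* or *idle*. An idle phase returns $\theta$ unchanged. Let $p_i(\theta)$ be the probability that phase $i$ is active when started at $\theta$.

**Lemma 2.1 (Rearrangement bound).** *Run each phase once, in a uniformly random order independent of the seeds. If $K$ phases are active, then*
$$\mathbb E\sum_{i=1}^Tp_i(\theta_{\mathrm{fin}})\le\mathbb EK+\mathbb E\frac{K(K+1)}2\le2\,\mathbb EK^2.$$

To *train a task to mastery*, we take GRPO steps on its first unmastered prompt for as long as it has one.

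**Theorem 2.2 (Bounded forgetting).** *Take any $T$ tasks whose prompts are jointly $(\gamma,B)$-compatible. Train each to mastery once, in a uniformly random order. Then every phase terminates almost surely, and*
$$\mathbb EF_T\le2M^2=\frac{128\,\big(B+\log(1/\varepsilon)+2\big)^2}{\eta^2\gamma^4}.$$

The learner stores nothing except $\theta$. The bound counts tasks, so the forgotten fraction is $O(1/T)$. It is informative once $T$ exceeds $2M^2$.

**Remark 2.2 (The order and the margin both matter).** Let $\varepsilon\le1/4$ and $\ell=\log\frac{1-\varepsilon}\varepsilon>1$. Take two prompts, each with one correct and one wrong response and base accuracy $1/2$. Let their feature differences be unit vectors $\Delta_1,\Delta_2$ with inner product $-1/2$, so that $\gamma=1/2$.

Mastering the first gives $\theta=a\Delta_1$ with $a<\ell+1$. Mastering the second adds $b\Delta_2$ with $b\ge\ell+a/2$. The first prompt then has log-odds $a-b/2<(\ell+3)/4<\ell$, so it is forgotten.

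An adversarial order, with $T-1$ copies of one prompt followed by the other, therefore gives $F_T=T-1$. Also, $k$ orthogonal copies of the pair have margin $1/(2\sqrt k)$ and give $F_T=1/(4\gamma^2)$ in every order. We do not know the exact exponent of $1/\gamma$, which lies between $2$ and $4$.

#### 2.3.1 How Much Feedback Is Needed?

Training to mastery requires checking accuracy, and it can take many rollouts when a correct response is unlikely. Neither cost is essential. Suppose each task is a single prompt $x_t$ with a correct demonstration $y_t^\star$. The *one-bit rule* draws one response $y\sim\pi_\theta(\cdot\mid x_t)$ and asks whether it is correct. If it is, nothing changes. Otherwise,
$$\theta\leftarrow\theta+\phi(x_t,y_t^\star)-\phi(x_t,y).$$

**Theorem 2.3 (One bit per task suffices).** *Run the one-bit rule once through any $T\ge2$ prompts that are $(\gamma,B)$-compatible, in a uniformly random order. For any correct demonstrations,*
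$$\mathbb E\sum_{t=1}^T\big(1-J_{x_t}(\theta_{\mathrm{fin}})\big)\le\frac{128\,(B+2\log T+2)^2}{\gamma^4}+2.$$

### 2.4 Efficient Learners from Demonstrations Lose Almost Every Task

We now withhold that bit and allow the learner almost everything else.

**Definition 2.4 (Demonstration learner).** A *demonstration learner with a $\kappa$-bit model* consists of two randomized algorithms. Both run in time polynomial in $T$ and the feature dimension $d$.

- The *trainer* receives all $T$ prompts, their features and their demonstrations. It outputs a string of $\kappa$ bits.
- The *responder* receives this string and one prompt with its features. It outputs a response.

The *final accuracy* is the probability that the responder is correct on a uniformly chosen training prompt.

The definition includes sequential SFT of any polynomial-size architecture with full replay, regularization or self-distillation. Any data available at deployment count toward $\kappa$. Some size limit is necessary, since a complete table of demonstrations never forgets.

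**Assumption 2.1 (Subexponential hardness of learning parity with noise).** Let $s$ be uniform in $\{0,1\}^n$. A *noisy parity sample* is $(a,\langle a,s\rangle+e\bmod2)$, with $a$ uniform in $\{0,1\}^n$ and $e\sim\mathrm{Bernoulli}(1/8)$ independent. Every randomized algorithm using $\exp(O(\sqrt n\log^2n))$ time and samples has advantage $o(1)$ in distinguishing such samples from uniform ones.

The best known algorithms take time $2^{\Theta(n/\log n)}$ (Blum et al., 2003). Stronger assumptions, of hardness $2^{n^{1/2+c}}$ at constant noise, are used in cryptography (Yu et al., 2019).

**Theorem 2.4 (Retention from demonstrations is hard).** *Suppose Assumption 2.1 holds, and fix an integer $c\ge5$. For large $n$ there are $d=\exp(\Theta(\sqrt n\log^2n))$ and a distribution over lists of $T=d^c$ single-prompt tasks with the following properties. Each prompt has $n$ responses, a uniform base policy, features in $\mathbb R^d$ and a correct demonstration. Every list is $(1/d,\log n)$-compatible. As $n\to\infty$:*

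**(A)** *Every demonstration learner with a $\kappa$-bit model has expected final accuracy at most*
$$\frac{\kappa}{T\log_2n}+o(1).$$

**(B)** *The one-bit rule runs in polynomial time, has a model of $O(d\log T)$ bits, and has expected final accuracy $1-O(\log^2d/d)$.*

The first term in (A) is the fraction of demonstrations that $\kappa$ bits could record. If $\kappa=O(T)$ and $\varepsilon$ is fixed, Markov's inequality gives $\mathbb EF_T=(1-o(1))T$. So a demonstration learner that masters each task on arrival must forget almost all of them, even with a model far larger than the one in (B).

Exploration is not the difficulty here, since the base accuracy is at least $1/n$ and $n\le\log^2d$. The obstruction is computational: an exhaustive search over $s$ would recover the verifier in our construction.

### 2.5 Consequences for SFT and RL

Compatibility of the rewards is enough for RL to retain almost all tasks. It is not enough for SFT, unconditionally (Lemma 1.1), or for any efficient learner from demonstrations under Assumption 2.1. The resource that separates them is feedback on responses that the learner itself proposes. The lower bound does not say that these responses must come from exactly the current policy, and the next section shows that they need not.

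## 3 Forgetting for Lagged, Autoregressive and Nonlinear Policies

Lemma 2.1 does not depend on the policy class. Extending Theorem 2.2 therefore only requires a new bound on the number of updates. The proofs for this section are in Appendix C.

### 3.1 Near-on-policy Sampling

**Theorem 3.1.** *Suppose each group is freshly sampled from a copy of the policy that is at most $r$ updates old. Then Theorem 2.1 holds with $\Lambda+r$ in place of $\Lambda$. So does Theorem 2.2, provided the copy and its refresh schedule are reset at the start of every task.*

The cost of staleness is additive in $\Lambda$. This agrees with the finding of Chen et al. (2025) that approximately on-policy data already reduce forgetting.

### 3.2 Autoregressive Policies with Outcome Rewards

Let responses have $H$ tokens. At each context $h=(x,y_{<i})$, let $\pi_\theta(a\mid h)\propto\pi_0(a\mid h)e^{\langle\theta,\phi(h,a)\rangle}$. Assume $\pi_0(a\mid h)\ge e^{-B_0}$, and scale the features so that $\|\phi(h,a)-\phi(h,a')\|\le1/(2H)$. Only complete responses are verified.

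**Theorem 3.2.** *Suppose some unit vector $u$ satisfies*
$$\langle u,\nabla\operatorname{logit}J_x(\theta)\rangle\ge\gamma\tag{3.1}$$
*for all $\theta$ and all training prompts with $J_x(\theta)<1-\varepsilon$. Then the conclusions of Theorems 2.1(A) and 2.2 hold for GRPO with $B=2HB_0$.*

*Condition (3.1) holds if every training prompt has these three properties:*

- *its correct set is a product $S^1\times\dots\times S^H$;*
- *the features and base probabilities at position $i$ are the same for all prefixes in $S^1\times\dots\times S^{i-1}$;*
- *at these prefixes, $u$ scores the tokens of $S^i$ above the other tokens by at least $\gamma$.*

This includes every problem with a unique correct response and a token-level margin. For general correct sets, (3.1) is an additional assumption.

### 3.3 Nonlinear Policies

Let $\pi_\theta(y\mid x)\propto\pi_0(y\mid x)e^{f_\theta(x,y)}$, where $f_0=0$ and $f$ is twice continuously differentiable in $\theta$. For a training prompt $x$, a correct $y^+$ and a wrong $y^-$, write $D(\theta)=f_\theta(x,y^+)-f_\theta(x,y^-)$.

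**Theorem 3.3.** *Suppose (2.1) holds for the tangent features $\nabla_\theta f_\theta|_{\theta=0}$. Let $R=12(\Lambda+\log T)/\gamma$. Suppose every such $D$ satisfies $\|\nabla D\|\le1$ and $\|\nabla^2D\|\le R^{-2}$ on the ball $\|\theta\|\le R$. Then, with probability at least $1-1/T$, the procedure of Theorem 2.2 terminates without leaving the ball. Setting $F_T=T$ otherwise, we have $\mathbb EF_T\le50M^2+1$.*

The curvature need only be of order $1/\log^2T$. Smooth networks have small curvature near initialization when they are wide (Liu et al., 2020). Using a tangent margin to keep training in this region follows Ji and Telgarsky (2020).

## 4 Conclusion

With shared parameters and compatible rewards, on-policy RL has a finite lifetime budget of updates. This bounds the drift of pretrained behaviors under every task order, and it bounds the number of forgotten tasks under a random order. Under a cryptographic assumption, no efficient learner from correct demonstrations has a comparable guarantee without memorizing them.

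Several questions remain. One is to treat tasks that are only approximately compatible. Another is to determine when (3.1) holds for branching sets of correct responses. A third is to bound final forgetting for GRPO with a fixed rollout budget and no demonstrations, where a prompt can become too unlikely to relearn.

## References

- K. Balasubramanian and S. P. Kasiviswanathan (2026). A quantitative characterization of forgetting in post-training. arXiv:2603.12163.
- A. Blum, A. Kalai and H. Wasserman (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth (1987). Occam's razor. *Information Processing Letters*.
- H. Chen, N. Razin, K. Narasimhan and D. Chen (2025). Retaining by doing: The role of on-policy data in mitigating forgetting. arXiv:2510.18874.
- X. Chen, C. Papadimitriou and B. Peng (2022). Memory bounds for continual learning. *FOCS*.
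- M. Collins (2002). Discriminative training methods for hidden Markov models. *EMNLP*.
- A. Daniely (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.
- M. Dhanakshirur, A. Ousherovitch and A. Tewari (2026). Entropy regularization: A free correction to cross-entropy for verified demonstrations. arXiv:2609.30572.
- I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry (2022). How catastrophic can catastrophic forgetting be in linear regression? *COLT*.
- I. Evron et al. (2023). Continual learning in linear classification on separable data. *ICML*.
- S. Hanneke and A. Kontorovich (2021). Stable sample compression schemes: New applications and an optimal SVM margin bound. *ALT*.
- Z. Ji and M. Telgarsky (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*.
- N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma and N. Srebro (2025). Learning to answer from correct demonstrations. arXiv:2510.15464.
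- N. Joshi, R. Magen, N. Srebro, N. Tsilivis and G. Vardi (2026). Learning to think from multiple thinkers. arXiv:2604.24737.
- A. Kalai, A. Klivans, Y. Mansour and R. Servedio (2008). Agnostically learning halfspaces. *SIAM J. Computing*.
- H. Liang, Y. Jin, K. Balasubramanian and L. Lai (2026). Learning style, forgetting semantics: A case study of SFT and RFT on classification tasks. arXiv:2610.02437.
- C. Liu, L. Zhu and M. Belkin (2020). On the linearity of large non-linear models: When and why the tangent kernel is constant. *NeurIPS*.
- A. Mousavi-Hosseini and M. A. Erdogdu (2026). Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957.
- A. Novikoff (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- M. Schliserman and T. Koren (2026). Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.
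- Z. Shao et al. (2024). DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300.
- J. Shen, S. Milani, A. Krishnamurthy and J. T. Ash (2026). Endogenous forgetting in RL post-training. arXiv:2611.35529.
- I. Shenfeld, J. Pari and P. Agrawal (2025). RL's razor: Why online reinforcement learning forgets less. arXiv:2509.04259.
- Y. Yu, J. Zhang, J. Weng, C. Guo and X. Li (2019). Collision resistant hashing from sub-exponential learning parity with noise. *ASIACRYPT*.

---

# Appendix

## A GRPO Steps as On-policy Updates

GRPO draws $G\ge2$ independent responses $y_i$ from $\pi_\theta(\cdot\mid x)$ and observes their rewards $r_i\in\{0,1\}$. Suppose $G_+$ are correct and $G_-$ are wrong. If $G_+G_-=0$, the step is zero. Otherwise put $\bar r=G_+/G$, $\hat\sigma=\sqrt{G_+G_-}/G$ and $v_i=\nabla\log\pi_\theta(y_i\mid x)$. With learning rate $\lambda\in(0,2]$, the step is
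$$\frac\lambda G\sum_i\frac{r_i-\bar r}{\hat\sigma}\,v_i=\frac{\lambda}{G^2\hat\sigma}\sum_{i:\,r_i=1}\ \sum_{i':\,r_{i'}=0}(v_i-v_{i'}).$$
This has the form (2.2), with total weight $\lambda\hat\sigma\in[\eta,1]$ for $\eta=\lambda\sqrt{G-1}/G$.

The reward pattern determines the weights. Given that pattern, each response has the law of $\pi_\theta(\cdot\mid x)$ conditioned on its reward. This verifies Definition 2.3. Unnormalized and leave-one-out advantages only rescale the step, so they are covered with a different $\eta$.

## B Proofs

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^z$ with probability at most $e^{-z}$. The following lemma underlies all the upper bounds.

**Lemma B.1 (Update budget).** *Let $\theta_0=0$ and $\theta_k=\theta_{k-1}+g_k$, where $g_k=\sum_jc_{kj}\Delta_{kj}$, $c_{kj}\ge0$ and $w_k:=\sum_jc_{kj}\le1$. Let $(\mathcal G_k)$ be a filtration such that the weights of step $k$ and all earlier steps are $\mathcal G_k$-measurable. Let $u$ be a unit vector, $\gamma\in(0,1]$ and $A\ge0$. Suppose that, whenever $c_{kj}>0$,*
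$$\|\Delta_{kj}\|\le1,\qquad\mathbb E[\langle u,\Delta_{kj}\rangle\mid\mathcal G_k]\ge\gamma,\qquad\mathbb E[e^{\langle\theta_{k-1},\Delta_{kj}\rangle}\mid\mathcal G_k]\le e^A.\tag{B.1}$$
*Then there are $Z_1,Z_2\ge0$ with $\Pr(Z_i>z)\le e^{-z}$ such that $W=\sum_kw_k$ satisfies*
$$\gamma^2W\le4\big(2A+1+\sqrt{2Z_1}+Z_2\big),\qquad\sup_k\|\theta_k\|^2\le(2A+1)W+2Z_1.\tag{B.2}$$
*In particular, $(\mathbb EW^2)^{1/2}\le8(A+2)/\gamma^2$.*

*Proof.* Put $W_k=\sum_{i\le k}w_i$ and $a=2A+1$. By convexity,
$$e^{\langle\theta_{k-1},g_k\rangle-Aw_k}\le1-w_k+\sum_jc_{kj}\,e^{\langle\theta_{k-1},\Delta_{kj}\rangle-A}.$$
The right side has conditional mean at most $1$. Ville's inequality therefore gives the stated tail for
$$Z_1:=\sup_{k\ge0}\sum_{i\le k}\big(\langle\theta_{i-1},g_i\rangle-Aw_i\big).$$
Since $\|g_i\|^2\le w_i^2\le w_i$, expanding the square gives
$$\|\theta_k\|^2=\sum_{i\le k}\big(2\langle\theta_{i-1},g_i\rangle+\|g_i\|^2\big)\le aW_k+2Z_1.$$

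Next, $\langle u,g_k\rangle$ lies in $[-w_k,w_k]$ and has conditional mean at least $\gamma w_k$. Hoeffding's lemma gives
$$\mathbb E[e^{-\gamma\langle u,g_k\rangle}\mid\mathcal G_k]\le e^{-\gamma^2w_k+\gamma^2w_k^2/2}\le e^{-\gamma^2w_k/2}.$$
So $Z_2:=\sup_{k\ge0}(\gamma^2W_k/2-\gamma\langle u,\theta_k\rangle)$ also has the stated tail. With $X=\gamma^2W_k$, the two estimates yield
$$\frac X2\le\gamma\|\theta_k\|+Z_2\le\sqrt{aX}+\sqrt{2Z_1}+Z_2\le\frac X4+a+\sqrt{2Z_1}+Z_2.$$
Letting $k\to\infty$ proves (B.2). Finally, $\sqrt{2Z_1}$ and $Z_2$ both have $L^2$ norm at most $\sqrt2$, and $1+2\sqrt2\le4$. ∎

### B.1 Proof of Theorem 2.1

**(A)** Let $\mathcal G_k$ contain the history before update $k$ together with that update's prompts and weights. Put $w_k=0$ if there is no $k$th update. The first two conditions in (B.1) follow from the feature normalization and (2.1). For the third, (1.1) gives
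$$e^{\langle\theta,\Delta\rangle}=\frac{\pi_\theta(y^+\mid x)}{\pi_0(y^+\mid x)}\cdot\frac{\pi_0(y^-\mid x)}{\pi_\theta(y^-\mid x)}\le e^B\,\frac{\pi_0(y^-\mid x)}{\pi_\theta(y^-\mid x)}.$$
Because $y^-$ is on-policy and $J_x(\theta)<1-\varepsilon$,
$$\mathbb E\Big[\frac{\pi_0(y^-\mid x)}{\pi_\theta(y^-\mid x)}\ \Big|\ \mathcal G_k\Big]=\frac{1-J_x(0)}{1-J_x(\theta)}\le\frac1\varepsilon.\tag{B.3}$$
Apply Lemma B.1 with $A=B+\log(1/\varepsilon)$, and use $N\le W/\eta$.

**(B)** The gradient of $\operatorname{logit}\pi_\theta(E\mid x_{\mathrm o})$ is $\mathbb E_\theta[\phi\mid E]-\mathbb E_\theta[\phi\mid E^c]$. This is an average of vectors $\phi(x_{\mathrm o},y)-\phi(x_{\mathrm o},y')$ with $y\in E$ and $y'\notin E$. At every $\theta$, its inner product with $g_k$ is therefore at most $\rho w_k$ in absolute value. Integrate along each step and sum over $k$. ∎

### B.2 Proof of Lemma 2.1

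*Step 1: the last phase is rarely active.* Fix all the seeds, so that each order determines a run. Let $\mathcal A_k$ be the set of orders whose $k$th active phase is at position $T$. Let $\mathcal B_k$ be the set of orders with at least $k$ active phases. We construct an injection
$$\mathcal A_k\times\{1,\dots,T\}\longrightarrow\mathcal B_k\times\{1,\dots,k\}.$$

Take $o\in\mathcal A_k$, with active positions $t_1<\dots<t_k=T$, and put $t_0=0$. Given a position $j$, let $q$ be the index with $t_{q-1}<j\le t_q$. The $r:=t_q-j$ phases at positions $j,\dots,t_q-1$ are idle. Move them to the end, keeping their relative order, and call the new order $o'$. Map $(o,j)$ to $(o',q)$.

Deleting idle phases does not change the state seen by any other phase. So the first $k$ active phases of $o'$ are those of $o$. The $q$th is now at position $j$, and the $k$th is at position $T-r$. In particular, $o'\in\mathcal B_k$.

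These two positions can be read from $(o',q)$, and they determine $j$ and $r$. We then recover $o$ by reinserting the last $r$ phases just before position $j$. Hence the map is injective, and $T|\mathcal A_k|\le k|\mathcal B_k|$. Summing over $k$ and averaging over the seeds gives
$$T\Pr(\text{the last phase is active})\le\sum_kk\Pr(K\ge k)=\mathbb E\frac{K(K+1)}2.\tag{B.4}$$

*Step 2: every idle task could have come last.* Let $\theta^{-i}$ be the final state when task $i$ is deleted from the order. If phase $i$ was idle, then $\theta_{\mathrm{fin}}=\theta^{-i}$. Since $0\le p_i\le1$,
$$\sum_ip_i(\theta_{\mathrm{fin}})\le K+\sum_ip_i(\theta^{-i}).$$
The state $\theta^{-i}$ comes from running the other tasks in a uniformly random order, and it is independent of $\omega_i$. Therefore
$$\mathbb E\,p_i(\theta^{-i})=\Pr(\text{the last phase is active}\mid i\text{ is last}).$$
The sum of these terms over $i$ is the left side of (B.4). This proves the first inequality. The second holds because $K$ is a nonnegative integer. ∎

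### B.3 Proof of Theorem 2.2

At an unmastered prompt we have $0<J_x<1$. A group containing both a correct and a wrong response is therefore drawn after finitely many attempts, almost surely. A phase that never terminates would thus make infinitely many updates, which Theorem 2.1 excludes. This holds simultaneously for the finitely many orders of all subsets of the tasks.

Call a phase active if its task is not mastered when the phase starts. Then $\sum_ip_i(\theta_{\mathrm{fin}})=F_T$ and $K\le N$. Lemma 2.1 and Theorem 2.1(A) give $\mathbb EF_T\le2M^2$. ∎

### B.4 Proof of Theorem 2.3

Set $\varepsilon=T^{-2}$. Consider the filtered rule that skips a prompt when $J_x(\theta)\ge1-\varepsilon$. Its updates satisfy Definition 2.3 with $\eta=1$, so $M=8(B+2\log T+2)/\gamma^2$.

Call a phase active if it makes an update. Then $p_i(\theta)\ge1-J_{x_i}(\theta)-\varepsilon$. By Lemma 2.1 and Theorem 2.1(A), the expected total final error of the filtered rule is at most $2M^2+T\varepsilon\le2M^2+1$.

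Run the original and filtered rules with the same randomness. They separate only if a wrong response is drawn at a prompt with $J_x\ge1-\varepsilon$. This has probability at most $T\varepsilon=1/T$, so it adds at most $1$ to the expected total error. ∎

### B.5 Proof of Theorem 2.4

A response will be a block of labeled strings, and the verifier will accept blocks whose labels mostly agree with a secret parity. We first express such a verifier linearly in features that do not depend on the secret.

Take $n$ large enough that $L:=2\lceil\sqrt n\log n\rceil\le n$. Put $U=(6n)^L$ and $d=U^3$. Consider functions of $(a,b)\in\{0,1\}^n\times\{0,1\}$ spanned by the monomials
$$\chi_{I,\nu}(a,b)=(-1)^{\nu b}\prod_{j\in I}a_j,\qquad|I|\le L,\quad\nu\in\{0,1\}.$$
There are at most $2(n+1)^L\le U$ such monomials.

**Lemma B.2 (A one-sided polynomial for parity).** *For each $s\in\{0,1\}^n$, this span contains an integer-valued function $P_s$, with coefficient $\ell_1$-norm at most $U^2$, such that*
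$$P_s(a,b)\ge(-1)^{b+\langle a,s\rangle}\qquad\text{for all }(a,b).$$
*For all but a $2e^{-2\log^2n}$ fraction of the strings $a$, equality holds for both values of $b$.*

*Proof.* Let $|s|$ be the Hamming weight of $s$. Put $z_0=\lfloor|s|/2\rfloor-L/2+1$ and $z=\sum_js_ja_j-z_0$. Viewing binomial coefficients as polynomials in $z$, define
$$Q(z)=\sum_{j=0}^{L-1}(-2)^j\binom zj,\qquad P_s(a,b)=(-1)^{b+z_0}Q(z)+U\binom zL.$$
Both are integer-valued and have degree at most $L$ in $a$.

For $0\le i<L$, the affine function $z-i$ has coefficient $\ell_1$-norm at most $n+|z_0|+L\le3n$. This norm is submultiplicative and does not increase under the reduction $a_j^2=a_j$. Hence $Q$ has norm at most $\sum_{j<L}(6n)^j\le U-1$, and $P_s$ has norm at most $U+U(3n)^L\le U^2$. In particular, $|Q|\le U-1$ on the cube.

If $0\le z\le L-1$, then $\binom zL=0$, and the binomial theorem gives $Q(z)=(-1)^z$. So $P_s=(-1)^{b+\langle a,s\rangle}$.

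For every other integer $z$ we have $\binom zL\ge1$, because $L$ is even. So $P_s\ge U-(U-1)=1$. This case requires $\big|\sum_js_ja_j-|s|/2\big|\ge L/2$. By Hoeffding's inequality, it has probability at most $2e^{-L^2/(2n)}\le2e^{-2\log^2n}$ for uniform $a$. ∎

*The features and the verifier.* A *block* is a list $\mathbf b=((a^{(i)},b^{(i)}))_{i\le n}$. A prompt is a list of $n$ blocks, and a response selects one of them. The feature vector of a block has coordinates
$$\phi(\mathbf b)_{I,\nu}=\frac1U\sum_{i=1}^n\chi_{I,\nu}(a^{(i)},b^{(i)}),$$
padded with zeros to dimension $d$. It does not depend on $s$, and its norm is at most $n/\sqrt U\le1/2$.

A block is declared correct if its *score* $\sum_iP_s(a^{(i)},b^{(i)})$ is at least $n/2$. Let $g\ne0$ be the coefficient vector of $P_s$. The score equals $U\langle g,\phi(\mathbf b)\rangle$ and is an integer. So every correct block outscores every wrong block by at least $1$. Since $\|g\|\le U^2$, the vector $u=g/\|g\|$ has margin at least $U^{-3}=1/d$. The uniform base policy gives $B=\log n$.

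*The tasks.* Draw $s$ uniformly. Independently for each $t\le T$, draw a position $y_t^\star$ uniformly from $\{1,\dots,n\}$. Fill that block of $x_t$ with $n$ noisy parity samples, conditioned on at most $n/4$ of their labels being flipped. Fill the other blocks uniformly at random.

By Lemma B.2, the demonstrated block has score at least $n-2(n/4)=n/2$. It is therefore always correct.

Now consider a uniform block. Except with probability $2ne^{-2\log^2n}$, its score equals $\sum_i(-1)^{b^{(i)}+\langle a^{(i)},s\rangle}$. This is a sum of $n$ independent uniform signs, so it reaches $n/2$ with probability at most $e^{-n/8}$. Thus, for each $t$,
$$\Pr\big(S_{x_t}\ne\{y_t^\star\}\big)\le n\big(2ne^{-2\log^2n}+e^{-n/8}\big)=o(1).\tag{B.5}$$

**Proof of Part (A).** From a demonstration learner we build the following test on $Tn$ samples.

1. Split the samples into $T$ blocks. Place the $t$th block at a uniform position $y_t^\star$ among $n-1$ fresh uniform blocks, forming $x_t$.
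2. Compute all features and run the trainer.
3. Choose $t$ uniformly and run the responder on $x_t$. Accept if it returns $y_t^\star$.

The test does not use $s$. It runs in time $\mathrm{poly}(d)=\exp(O(\sqrt n\log^2n))$.

Suppose the samples are uniform. Given $X=(x_1,\dots,x_T)$, the positions $y_t^\star$ are then independent and uniform. If $\mathsf m$ is the trainer's output, the chain rule for mutual information, measured in bits, gives
$$\sum_tI(y_t^\star;\mathsf m\mid X)\le I(y_1^\star,\dots,y_T^\star;\mathsf m\mid X)\le\kappa.$$
By Fano's inequality, any guess based on $(\mathsf m,X)$ equals $y_t^\star$ with probability at most $(I(y_t^\star;\mathsf m\mid X)+1)/\log_2n$. So the test accepts with probability at most $(\kappa/T+1)/\log_2n$.

Suppose instead that the samples are noisy parities. A block has more than $n/4$ flipped labels with probability at most $e^{-n/32}$. The test's list is therefore within total variation distance $Te^{-n/32}=o(1)$ of our task distribution. By (B.5), the test accepts with probability at least the learner's expected final accuracy minus $o(1)$.

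Assumption 2.1 says that these two acceptance probabilities differ by $o(1)$. This proves (A).

**Proof of Part (B).** Apply Theorem 2.3 with $\gamma=1/d$ and $B=\log n$. The expected average error is $O(d^4\log^2d/T)=O(\log^2d/d)$. At all times, $U\theta$ is an integer vector with entries of size at most $2nT$, so it takes $O(d\log T)$ bits. Each step samples from a softmax over $n$ responses. This can be done in polynomial time to total variation error $T^{-2}$, which changes the expected accuracy by at most $1/T$. ∎

## C Proofs of the Extensions

### C.1 Proof of Theorem 3.1

Each update has norm at most $1$, so the sampling parameter $\theta'$ satisfies $\|\theta-\theta'\|\le r$. Let $q_\theta$ denote $\pi_\theta(\cdot\mid x)$ conditioned on being wrong. Then
$$\frac{q_{\theta'}(y)}{q_\theta(y)}=\Big(\mathbb E_{y'\sim q_\theta}\,e^{\langle\theta'-\theta,\ \phi(x,y')-\phi(x,y)\rangle}\Big)^{-1}\le e^r.$$
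The bound (B.3) becomes $e^r/\varepsilon$, so $A$ increases by $r$. Resetting the sampler makes each phase a function of its starting parameter and its seed, as Lemma 2.1 requires. The rest of Sections B.1 and B.3 is unchanged. ∎

### C.2 Proof of Theorem 3.2

We verify (B.1). With $h_i=(x,y_{<i})$,
$$\nabla\log\pi_\theta(y\mid x)=\sum_{i=1}^H\big(\phi(h_i,y_i)-\mathbb E_{a\sim\pi_\theta(\cdot\mid h_i)}\phi(h_i,a)\big).$$
This has norm at most $1/2$, so $\|\Delta\|\le1$.

In GRPO both responses are on-policy given their rewards. Hence
$$\mathbb E[\Delta\mid\mathcal G_k]=\nabla\log J_x-\nabla\log(1-J_x)=\nabla\operatorname{logit}J_x,$$
and (3.1) gives the second condition.

For the third condition,
$$\langle\theta,\nabla\log\pi_\theta(y\mid x)\rangle=\log\frac{\pi_\theta(y\mid x)}{\pi_0(y\mid x)}-\sum_{i=1}^H\mathrm{KL}\big(\pi_\theta(\cdot\mid h_i)\,\|\,\pi_0(\cdot\mid h_i)\big).$$
The first term is at most $HB_0$, and each divergence lies in $[0,B_0]$. Therefore
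$$\langle\theta,\Delta\rangle\le2HB_0+\log\frac{\pi_0(y^-\mid x)}{\pi_\theta(y^-\mid x)}.$$
By (B.3) we may take $A=2HB_0+\log(1/\varepsilon)$. Lemma B.1 and Section B.3 now give both conclusions.

In the product case, $J_x=\prod_ip_i$, where $p_i$ is the probability of $S^i$ after an allowed prefix. The token margin gives $\langle u,\nabla\log p_i\rangle\ge\gamma(1-p_i)$. Thus
$$\langle u,\nabla\log J_x\rangle\ge\gamma\sum_i(1-p_i)\ge\gamma(1-J_x).$$
Dividing by $1-J_x$ proves (3.1). ∎

### C.3 Proof of Theorem 3.3

Modify the procedure so that, once $\|\theta\|>R$, the current phase ends and all later phases are idle. Every update then starts inside the ball and has $\Delta=\nabla D(\theta)$. There $\|\Delta\|\le1$ and $\langle u,\Delta\rangle\ge\gamma-1/R\ge\gamma/2$. Taylor's theorem and $D(0)=0$ give
$$\langle\theta,\Delta\rangle\le D(\theta)+\frac12\le B+\frac12+\log\frac{\pi_0(y^-\mid x)}{\pi_\theta(y^-\mid x)}.$$
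By (B.3), Lemma B.1 applies with margin $\gamma/2$ and $A=\Lambda-3/2$. Since $\Lambda\ge2$, it gives
$$(\mathbb EW^2)^{1/2}\le32(\Lambda+\tfrac12)/\gamma^2\le40\Lambda/\gamma^2.$$
Hence $\mathbb EN^2\le25M^2$, and the modified phases terminate as in Section B.3.

Put $V=\Lambda+\log T$. With probability at least $1-1/T$, both $Z_1$ and $Z_2$ are at most $\log(2T)\le V$. On this event, (B.2) gives $W\le64V/\gamma^2$ and
$$\sup_k\|\theta_k\|^2\le128V^2/\gamma^2+2V<R^2.$$
So the modified and original procedures agree on this event.

Apply Lemma 2.1 to the modified procedure, with $p_i(\theta)$ the indicator that $\|\theta\|\le R$ and task $i$ is not mastered. The runs that stay in the ball contribute at most $50M^2$ to $\mathbb EF_T$. The remaining runs contribute at most $T\cdot(1/T)=1$. ∎
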